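# A Characterization of Quasiconvex and Strongly Quasiconvex Quadratic Fractional Functions with Applications to Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a ratio $h/g$ of two continuous quadratic functions on a Hilbert space is quasiconvex on a convex set $K$ with nonempty interior on which $g>0$. This happens if and only if there is a single affine function $\ell$, positive on the interior of $K$, such that $(h-tg)/\ell$ is convex there for every value $t$ of the ratio. When $K$ is closed and $g$ is bounded away from zero, we also characterize strong quasiconvexity. If $K$ is moreover bounded, the criterion is that the second smallest eigenvalue of the homogenization of $h-tg$ be positive on the closure of the range of $h/g$. This yields a converse to a sufficient condition of Iusem, Lara, Marcavillaca and Yen.

We then study the proximal subproblems of such ratios in $\mathbb R^n$, with $h$ strongly convex. They have at most two local minimizers if $g$ is affine and $K=\{m\le g\le M\}$, or if $g$ is concave, $K=\{g\ge m\}$ and $h\ge0$ on $K$, where $m>0$. Over a box, solving them exactly is NP-hard even for affine $g$.

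**Keywords:** Fractional programming; Generalized convexity; Strong quasiconvexity; Pencils of quadratic forms; Proximal point methods.

## 1 Introduction

Strongly quasiconvex functions go back to Polyak [21]. They have become a standard setting for proximal methods beyond convexity, both in minimization [14, 15] and in equilibrium problems [7, 12, 13]; see the survey [11].

A main source of examples is a result of Iusem, Lara, Marcavillaca and Yen [13, Proposition 4.1]. Let $h$ be strongly convex with modulus $\sigma$ and let $0<g\le M$. Then $h/g$ is strongly quasiconvex with modulus $\sigma/M$ in each of three cases: (a) $g$ is affine; (b) $h\ge0$ and $g$ is concave; (c) $h\le0$ and $g$ is convex. The version for quadratic $h$ and $g$ [13, Corollary 4.1] supplies test problems in [13, 15].

Two questions are left open. The conditions are only sufficient, so they do not say which quadratic ratios the theory covers. Also, the convergence analysis in [13] requires global solutions of nonconvex proximal subproblems, whereas the experiments there use a general-purpose solver because no formula is at hand. We answer the first question, and we answer the second for the affine and concave denominators of [13].

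The first question has a long history. Quasiconvex quadratic functions were described by Martos, Cottle, Ferland and Schaible [6, 17, 23]. Pseudoconvexity of a quadratic divided by an affine function was characterized by Cambini, Crouzeix and Martein [4], and further families with denominators built from affine functions appear in [5]. Rayleigh quotients on cones were studied in [9]. To the best of our knowledge, no characterization was available for two arbitrary quadratics, nor for strong quasiconvexity of their ratio.

Our answer is expressed through Dinkelbach's parametric functions $h-tg$ [8]. If they are convex for every value $t$ of the ratio, then the ratio is quasiconvex. The converse fails already for $-x_1x_2$ on the positive quadrant. We prove that, for quadratic data with $g>0$ on a convex set with nonempty interior, the converse holds after $h$ and $g$ are divided by one common affine function. If the set is closed and $\inf g>0$, there is an analogous statement for strong quasiconvexity. On bounded sets it shows that every strongly quasiconvex quadratic ratio falls under case (b) above, after this division and a linear fractional change of its values.

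Both theorems have a spectral form. In $\mathbb R^n$ it gives a polynomial time test for strong quasiconvexity on ellipsoids, and it shows that the same question is coNP-hard on boxes. The proofs use pencils of quadratic forms with one negative eigenvalue. Such pencils were used by Yıldıran [24] and by Burer and Kılınç-Karzan [3] to compute convex hulls.

For the second question we work in $\mathbb R^n$. In cases (a) and (b), with the feasible set given by bounds on the denominator, the proximal subproblem has at most two local minimizers, and we show how to locate them. This resembles the theorem of Martínez [16] on trust region subproblems. In case (c) there can be $n+1$ local minimizers. Over a box, an exact step of the algorithm in [13] is NP-hard even in case (a).

Section 2 fixes notation and collects elementary facts. Section 3 proves the characterizations. Section 4 applies them to fractional programming and analyzes the proximal subproblems.

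## 2 Preliminaries and Basic Definitions

Let $\mathcal H\ne\{0\}$ be a real Hilbert space and $K\subseteq\mathcal H$ a convex set. A function $\varphi:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if

$$\varphi(\lambda x+(1-\lambda)y)\le\max\{\varphi(x),\varphi(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2,\quad\forall\,x,y\in K,\ \forall\,\lambda\in[0,1]. \tag{2.1}$$

It is *quasiconvex* if (2.1) holds with $\gamma=0$. Strong convexity is defined by replacing the maximum with $\lambda\varphi(x)+(1-\lambda)\varphi(y)$. We call $\varphi$ *2-supercoercive on $K$* if $\liminf\varphi(x)/\|x\|^2>0$ as $\|x\|\to\infty$ in $K$. This holds vacuously when $K$ is bounded.

The following facts are standard.

**Lemma 2.1.** *Let $\varphi$ be of class $C^2$ near $K$ and satisfy (2.1) with $\gamma\ge0$.*

*(a) If $x,y\in K$ and $\varphi(y)\le\varphi(x)$, then $\langle\nabla\varphi(x),x-y\rangle\ge\frac\gamma2\|x-y\|^2$.*

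*(b) If $x\in\operatorname{int}K$ and $v\perp\nabla\varphi(x)$, then $\langle\nabla^2\varphi(x)v,v\rangle\ge\gamma\|v\|^2$.*

*(c) If $\gamma>0$ and $K$ is nonempty and closed, then $\varphi$ has a minimizer $\bar x$ on $K$, and $\varphi(x)\ge\varphi(\bar x)+\frac\gamma8\|x-\bar x\|^2$ on $K$.*

*Proof.* For (a), let $\lambda\to1$ in (2.1). For (b), apply (2.1) to $x\pm sv$ with $\lambda=\frac12$ and let $s\to0$. In (c), the sublevel sets are closed and convex, and they are bounded by (a). They are therefore weakly compact, so a minimizer exists. The estimate follows from (2.1) with $\lambda=\frac12$. □

All affine functions, quadratic functions and quadratic forms below are continuous. Put $\widehat{\mathcal H}=\mathcal H\times\mathbb R$ and $\hat x=(x,1)$. A quadratic function $q$ has a unique *homogenization*, the quadratic form $Q$ on $\widehat{\mathcal H}$ with $Q(\hat x)=q(x)$. Its symmetric bilinear form is written $Q[u,u']$. Similarly, an affine function $\ell$ determines a linear functional $\hat\ell$ with $\hat\ell(\hat x)=\ell(x)$. Define

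$$\lambda_2(Q):=\inf_{\dim E=2}\ \max\{Q(u):u\in E,\ \|u\|=1\},$$

where $E$ runs over subspaces of $\widehat{\mathcal H}$. In finite dimensions this is the second smallest eigenvalue of $Q$. It is continuous in $Q$, and $\lambda_2(Q)\ge0$ means that $Q$ is negative definite on no two-dimensional subspace. In particular, $\lambda_2(Q)\ge0$ whenever $Q\ge0$ on a hyperplane through the origin.

**Lemma 2.2.** *Suppose that $\lambda_2(Q)\ge0$ and $Q(e)<0$. Then the form $W(u):=Q[u,e]^2-Q(e)Q(u)$ is nonnegative. The set $\{Q<0\}$ has two connected components, $\Gamma$ and $-\Gamma$, where*

$$\Gamma=\{u:\ Q(u)<0,\ Q[u,e]<0\}$$

*is an open convex cone containing $e$.*

*Proof.* If $W(u)<0$, the Gram matrix of $Q$ on $u,e$ is negative definite, which is excluded. Thus $\sqrt W$ is a seminorm. Moreover, $Q(u)<0$ is equivalent to $\sqrt{W(u)}<|Q[u,e]|$, so $\Gamma=\{\sqrt W<-Q[\cdot,e]\}$. □

**Lemma 2.3.** *Let $q$ be quadratic with homogenization $Q$, and let $\ell$ be affine with $\ell(x),\ell(y)>0$. For $\lambda\in[0,1]$ put*

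$$z=\lambda x+(1-\lambda)y,\qquad(v,\xi)=\frac{\hat x}{\ell(x)}-\frac{\hat y}{\ell(y)}\in\ker\hat\ell.$$

*Then*

$$\lambda\frac{q(x)}{\ell(x)}+(1-\lambda)\frac{q(y)}{\ell(y)}-\frac{q(z)}{\ell(z)}=\lambda(1-\lambda)\frac{\ell(x)\ell(y)}{\ell(z)}\,Q(v,\xi), \tag{2.2}$$

$$\|x-y\|^2=\ell(x)\ell(y)\,\|v-\xi x\|\,\|v-\xi y\|. \tag{2.3}$$

*Proof.* Let $X=\hat x/\ell(x)$, $Y=\hat y/\ell(y)$ and $\kappa=\lambda\ell(x)/\ell(z)$. Then $\hat z/\ell(z)=\kappa X+(1-\kappa)Y$. Multiplying the identity

$$\kappa Q(X)+(1-\kappa)Q(Y)-Q(\kappa X+(1-\kappa)Y)=\kappa(1-\kappa)Q(X-Y)$$

by $\ell(z)$ gives (2.2). For (2.3), note that $v-\xi x=(x-y)/\ell(y)$ and $v-\xi y=(x-y)/\ell(x)$. □

## 3 The Characterization

Let $h$ and $g$ be quadratic functions on $\mathcal H$, with Hessians $A$ and $B$ and homogenizations $H$ and $G$. No convexity is required of either. We use two assumptions.

($Q1$) $K$ is convex with nonempty interior, and $g>0$ on $K$.

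($Q2$) $K$ is closed, and $m:=\inf_Kg>0$.

We write

$$\varphi=\frac hg,\qquad q_t=h-tg,\qquad Q_t=H-tG,\qquad\underline t=\inf_K\varphi,\qquad\overline t=\sup_K\varphi.$$

Let $x\in K$ and $t=\varphi(x)$. Differentiating $q_t=(\varphi-t)g$ at $x$ gives

$$\nabla q_t(x)=g(x)\nabla\varphi(x),\qquad\langle(A-tB)v,v\rangle=g(x)\langle\nabla^2\varphi(x)v,v\rangle\quad\forall\,v\perp\nabla\varphi(x). \tag{3.1}$$

Since $q_t(x)=0$, we also have

$$Q_t(v+\xi x,\xi)=\tfrac12\langle(A-tB)v,v\rangle+\xi\langle\nabla q_t(x),v\rangle,\quad\forall\,(v,\xi)\in\widehat{\mathcal H}. \tag{3.2}$$

### 3.1 Quasiconvexity

The first proposition produces one hyperplane that serves a whole pencil. In finite dimensions it is close to arguments in [3, 24].

**Proposition 3.1.** *Let $I$ be an interval, and let $R_t$ be quadratic forms on $\widehat{\mathcal H}$ that depend affinely on $t\in I$ and satisfy $\lambda_2(R_t)\ge0$. Let $C_t$ be nonempty convex sets, nondecreasing in $t$, with $R_t<0$ on $C_t$. Then there is a continuous linear functional $L$ such that, for all $t\in I$, $L>0$ on $C_t$ and $R_t\ge0$ on $\ker L$.*

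*Proof.* Let $\Gamma_t$ be the component of $\{R_t<0\}$ that contains $C_t$. We claim that

$$u\in\Gamma_t,\quad R_s(u)<0\quad\Longrightarrow\quad u\in\Gamma_s. \tag{3.3}$$

Take $e\in C_{\min\{s,t\}}$. For every $r$ between $s$ and $t$ we have $e\in\Gamma_r$ and $R_r(u)<0$, so $R_r[u,e]\ne0$ by Lemma 2.2. This number is negative at $r=t$, hence also at $r=s$. This proves (3.3).

Consider finitely many vectors $u_i\in\Gamma_{t_i}$, and put $s=\min t_i$ and $r=\max t_i$. Since $R_{t_i}$ is a convex combination of $R_s$ and $R_r$, each $u_i$ belongs to $\Gamma_s\cup\Gamma_r$ by (3.3). Hence $\sum u_i$ lies in $\Gamma_s$, in $\Gamma_r$ or in $\Gamma_s+\Gamma_r$. None of these sets contains $0$, because (3.3) gives $\Gamma_r\cap(-\Gamma_s)=\emptyset$.

The set of all such sums is therefore an open convex cone that misses the origin. By the Hahn–Banach theorem, some continuous linear functional $L$ is positive on it. If $R_t(u)<0$, then $u$ or $-u$ lies in $\Gamma_t$, and so $L(u)\ne0$. □

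**Theorem 3.1.** *Suppose that $(Q1)$ holds and that $\varphi$ is not constant on $K$. The following are equivalent:*

*(a) $\varphi$ is quasiconvex on $K$.*

*(b) There is an affine function $\ell$, positive on $\operatorname{int}K$, such that $(h-tg)/\ell$ is convex on $\operatorname{int}K$ for every $t\in\varphi(K)$.*

*(c) $\lambda_2(H-tG)\ge0$ for every $t\in\varphi(K)$, and $\varphi<\overline t$ on $\operatorname{int}K$.*

*Proof.* Since $\operatorname{int}K$ is dense in $K$, quasiconvexity on $K$ and on $\operatorname{int}K$ are equivalent.

$(a)\Rightarrow(c)$. Let $x\in\operatorname{int}K$ and $t=\varphi(x)$. By Lemma 2.1(b), (3.1) and (3.2), the form $Q_t$ is nonnegative on

$$\{(v+\xi x,\xi):\ v\perp\nabla\varphi(x),\ \xi\in\mathbb R\}.$$

This subspace has codimension at most one, so $\lambda_2(Q_t)\ge0$. By continuity the same holds for all $t\in\varphi(K)$. If $x$ were a maximizer, then $\nabla\varphi(x)=0$ and the subspace would be all of $\widehat{\mathcal H}$. Then $q_t\ge0$, and $\varphi$ would be constant.

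$(c)\Rightarrow(a)$. Suppose that (a) fails. Then there is a segment $[x,y]\subset\operatorname{int}K$ on which $\varphi$ has a maximizer $z$ with $t:=\varphi(z)>\max\{\varphi(x),\varphi(y)\}$. For $d=(y-x,0)$ we get

$$Q_t(\hat z)=Q_t[\hat z,d]=0,\qquad Q_t(d)<0.$$

The Gram matrix of $Q_{t+\varepsilon}$ on $\hat z,d$ has first entry $-\varepsilon g(z)$ and determinant $\varepsilon g(z)|Q_t(d)|+O(\varepsilon^2)$. It is thus negative definite for small $\varepsilon>0$. Since $t<\overline t$, this contradicts (c).

$(a)\Rightarrow(b)$. We already know that (c) holds. Apply Proposition 3.1 with

$$I=\,]\underline t,\overline t[,\qquad R_t=Q_t,\qquad C_t=\{\hat x:\ x\in K,\ \varphi(x)<t\}.$$

The function $\ell(x):=L(\hat x)$ is positive on $\operatorname{int}K$, because $\varphi<\overline t$ there. By continuity, $Q_t\ge0$ on $\ker\hat\ell$ for all $t\in\varphi(K)$. Now (b) follows from (2.2).

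$(b)\Rightarrow(a)$. For $x,y\in\operatorname{int}K$ and $t=\max\{\varphi(x),\varphi(y)\}$, the convex function $q_t/\ell$ is nonpositive at $x$ and $y$. Hence $\varphi\le t$ on $[x,y]$. □

**Remark 3.1.** (i) The second condition in (c) cannot be dropped, as $\varphi(x)=-x^2$ on $[-1,1]$ shows.

(ii) The equivalence of (a) and (b) fails in degree three. Take the increasing function $h(x)=x^3+x$ on $[-1,1]$ and $g=1$. Convexity of $(h-t)/\ell$ at the point where $h(x)=t$ would require $h''/h'\ge2\ell'/\ell\ge-2/(1-x)$. This is false at $x=-2/3$.

### 3.2 Strong Quasiconvexity

Suppose that $(Q1)$ and $(Q2)$ hold and that $\varphi$ is 2-supercoercive on $K$. Then $\underline t$ is finite, and we put

$$\tau(t):=1+t-\underline t,\qquad N_t(v,\xi):=\|v\|^2+\tau(t)\,\xi^2.$$

Since $h$ grows at most quadratically, there are constants $M,C_0>0$ such that

$$g(x)\le M,\qquad\|x\|^2\le C_0\,\tau(\varphi(x)),\qquad\tau(\varphi(x))\le C_0(1+\|x\|^2),\qquad\forall\,x\in K. \tag{3.4}$$

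Lemma 2.1(b) controls only directions tangent to the level sets. The next result extends this control to all directions, uniformly both near the minimizer and at infinity.

**Proposition 3.2.** *Suppose that $(Q1)$ and $(Q2)$ hold and that $\varphi$ is strongly quasiconvex on $K$. Then there are $c,C>0$ such that, for all $x\in\operatorname{int}K$ and $t=\varphi(x)$,*

$$\tfrac12\langle(A-tB)v,v\rangle+\frac{C}{\tau(t)}\langle\nabla q_t(x),v\rangle^2\ge c\|v\|^2,\qquad\forall\,v\in\mathcal H. \tag{3.5}$$

*Proof.* By Lemma 2.1(c), $\varphi$ has a minimizer $\bar x$ and (3.4) holds. Adding a multiple of $g$ to $h$, we may assume that $\underline t=1$, so that $\tau(t)=t$. The symbol $\lesssim$ denotes an inequality up to a constant independent of $x$ and $v$.

Identify directions $v\in\mathcal H$ with $(v,0)$, so that $Q_t(v)=\frac12\langle(A-tB)v,v\rangle$, and put $w=\nabla q_t(x)$. By Lemma 2.1(b) and (3.1),

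$$Q_t(v)\ge\tfrac{m\gamma}2\|v\|^2,\qquad\forall\,v\perp w. \tag{3.6}$$

To prove (3.5) at $x$, it suffices to find $d\in\mathcal H$ with

$$t\lesssim\langle w,d\rangle,\qquad\|d\|^2+|Q_t(d)|\lesssim t,\qquad Q_t[v,d]^2\lesssim t\,Q_t(v)\quad\forall\,v\perp w. \tag{3.7}$$

Indeed, every vector then has the form $v+sd$ with $v\perp w$, and for some constant $C_1$,

$$Q_t(v+sd)\ge\tfrac12Q_t(v)-C_1ts^2,\qquad ts^2\lesssim\frac{\langle w,v+sd\rangle^2}t,\qquad\|v+sd\|^2\lesssim\|v\|^2+ts^2.$$

Together with (3.6), these give (3.5). We distinguish three cases.

(i) *$x$ is close to $\bar x$ and $\nabla\varphi(\bar x)\ne0$.* Here $t$ is bounded, and $d=\nabla\varphi(\bar x)$ satisfies (3.7) by continuity and (3.6).

(ii) *$x$ is close to $\bar x$ and $\nabla\varphi(\bar x)=0$.* Let $S=\nabla^2\varphi(\bar x)=(A-\underline tB)/g(\bar x)$, and choose $e\ne0$ with $\bar x+e\in\operatorname{int}K$. Lemma 2.1(c) gives $\langle Se,e\rangle>0$.

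The points $\bar x+se$, $0<s\le1$, are interior, and $\nabla\varphi(\bar x+se)/s\to Se$ as $s\to0$. Given $v\perp Se$, apply Lemma 2.1(b) at $\bar x+se$ to the projection of $v$ onto $\nabla\varphi(\bar x+se)^\perp$. In the limit, $\langle Sv,v\rangle\ge\gamma\|v\|^2$.

The decomposition $\mathcal H=\mathbb Re\oplus(Se)^\perp$ is orthogonal for the form of $S$, so $S$ is uniformly positive definite. The same holds for $A-tB$ with $t$ near $\underline t$, and (3.5) follows directly.

(iii) *$\|x-\bar x\|\ge r$, where $r>0$ is the radius furnished by (i) or (ii).* Take $d=x-\bar x$. By (3.4), $\|d\|^2\lesssim t\lesssim\|d\|^2$. Lemma 2.1(a) then gives $t\lesssim\langle w,d\rangle$. If $K$ is bounded, so is $t$, and the rest of (3.7) follows from (3.6).

Suppose that $K$ is unbounded, so that $\overline t=+\infty$. Theorem 3.1 gives $\lambda_2(Q_s/s)\ge0$ for all $s\ge1$, and hence $\lambda_2(-G)\ge0$. By Lemma 2.2, the form

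$$W(u):=G[u,\hat x]^2-g(x)G(u)$$

is nonnegative. For $y,z\in K$, the numbers

$$G[\hat y,\hat z]=2g\big(\tfrac{y+z}2\big)-\tfrac12g(y)-\tfrac12g(z)$$

are uniformly bounded. Therefore $G(d)$, $G[d,\hat x]$ and $W(d)$ are bounded, and $|Q_t(d)|\lesssim t$.

Let $v\perp w$, that is, $Q_t[v,\hat x]=0$. Then $t|G[v,\hat x]|=|H[v,\hat x]|\lesssim\sqrt t\,\|v\|$. Using (3.6), we obtain

$$t\,G[v,\hat x]^2\lesssim Q_t(v),\qquad-t\,G(v)=Q_t(v)-H(v)\lesssim Q_t(v).$$

Thus $tW(v)\lesssim Q_t(v)$. Since $g(x)G[v,d]=G[v,\hat x]G[d,\hat x]-W[v,d]$, the Cauchy–Schwarz inequality for $W$ yields $t\,G[v,d]^2\lesssim Q_t(v)$. Finally,

$$Q_t[v,d]^2\le2H[v,d]^2+2t^2G[v,d]^2\lesssim t\,Q_t(v),$$

which completes (3.7). □

**Theorem 3.2.** *Suppose that $(Q1)$ and $(Q2)$ hold, and put $K_t=\{x\in K:\varphi(x)\le t\}$. The following are equivalent:*

*(a) $\varphi$ is strongly quasiconvex on $K$.*

*(b) There are $\sigma>0$ and an affine function $\ell$, positive on $K$ and with $g/\ell$ bounded on $K$, such that $(h-tg)/\ell$ is strongly convex with modulus $\sigma$ on $K_t$ for every $t\in\varphi(K)$.*

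*(c) $\varphi$ is 2-supercoercive on $K$, and there is $\delta>0$ such that $\lambda_2(H-tG-\delta N_t)\ge0$ for every $t\in\varphi(K)$.*

*Proof.* $(b)\Rightarrow(a)$. Let $x,y\in K$, $t=\max\{\varphi(x),\varphi(y)\}$ and $z=\lambda x+(1-\lambda)y$. Then

$$\frac{g(z)}{\ell(z)}(\varphi(z)-t)\le-\lambda(1-\lambda)\frac\sigma2\|x-y\|^2.$$

Hence (2.1) holds with $\gamma=\sigma/\sup_K(g/\ell)$. This is the argument of [13, Proposition 4.1].

$(a)\Rightarrow(c)$. Supercoercivity follows from Lemma 2.1(c). Fix $x\in\operatorname{int}K$, put $t=\varphi(x)$, and consider the hyperplane

$$\big\{(v+\xi x,\xi):\ \tau(t)\,\xi=2C\langle\nabla q_t(x),v\rangle\big\}.$$

On it, (3.2), (3.5) and (3.4) give

$$Q_t(v+\xi x,\xi)\ge c\|v\|^2+\frac{\tau(t)}{4C}\xi^2,\qquad N_t(v+\xi x,\xi)\le2\|v\|^2+(2C_0+1)\tau(t)\xi^2.$$

Thus $\lambda_2(Q_t-\delta N_t)\ge0$ for some $\delta>0$ independent of $x$. By continuity this holds for all $t\in\varphi(K)$.

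$(c)\Rightarrow(b)$. We have $\lambda_2(Q_t)\ge\delta$ on $\varphi(K)$. If $\varphi$ had an interior maximizer with value $t$, then (3.1) and (3.2) would give $Q_t\le0$, which is impossible. So $\varphi$ is quasiconvex by Theorem 3.1. Its sublevel sets are weakly compact, and it has a minimizer $\bar x$. Put $e=(\bar x,1)$.

The forms $R_t=Q_t-\delta N_t$ depend affinely on $t\in\varphi(K)$ and are negative on $C_t=\{\hat x:x\in K_t\}$. Proposition 3.1 gives an affine function $\ell>0$ on $K$, normalized by $\ell(\bar x)=1$, such that

$$Q_t\ge\delta N_t\quad\text{on }\ker\hat\ell,\qquad\forall\,t\in\varphi(K). \tag{3.8}$$

We first bound $\ell$. Let $x\in K$ and $t=\varphi(x)$. Since $q_t(x)=0\ge q_t(\bar x)$, applying (3.8) to $\hat x-\ell(x)e$ gives

$$\delta\tau(t)(1-\ell(x))^2\le-2\ell(x)Q_t[\hat x,e]=\ell(x)\Big(q_t(\bar x)-4q_t\big(\tfrac{x+\bar x}2\big)\Big)\le4M\tau(t)\ell(x).$$

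Consequently $0<\ell_0\le\ell\le\ell_1$ on $K$ for some constants $\ell_0,\ell_1$, and $g/\ell$ is bounded.

Now let $t\in\varphi(K)$ and $x,y\in K_t$, and take $(v,\xi)$ as in Lemma 2.3. By (3.4), both $\|v-\xi x\|^2$ and $\|v-\xi y\|^2$ are at most $(1+C_0)N_t(v,\xi)$. So (2.3) and (3.8) give

$$\ell(x)\ell(y)\,Q_t(v,\xi)\ge\frac{\delta}{1+C_0}\|x-y\|^2.$$

By (2.2), statement (b) holds with $\sigma=2\delta/((1+C_0)\ell_1)$. □

On bounded sets the result takes a simpler form.

**Corollary 3.1.** *Suppose that $(Q1)$ and $(Q2)$ hold and that $K$ is bounded. The following are equivalent:*

*(a) $\varphi$ is strongly quasiconvex on $K$.*

*(b) $\lambda_2(H-tG)>0$ for every $t\in[\underline t,\overline t]$.*

*(c) There are a number $t'>\overline t$ and an affine function $\ell$ with $\inf_K\ell>0$ such that $h_1:=(h-\underline tg)/\ell$ is strongly convex on $K$ and $g_1:=(t'g-h)/\ell$ is concave on $K$.*

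*Proof.* For $t\in[\underline t,\overline t]$ the forms $N_t$ are uniformly equivalent to the squared norm. Hence (a) and (b) are equivalent by Theorem 3.2 and the continuity of $\lambda_2$.

If they hold, (3.8) gives $Q_t\ge\delta\|\cdot\|^2$ on $\ker\hat\ell$ for $t\in[\underline t,\overline t]$. Therefore $Q_{t'}\ge0$ on $\ker\hat\ell$ for some $t'>\overline t$, and (c) follows from Lemma 2.3 and the boundedness of $K$.

Conversely, for $t\in[\underline t,\overline t]$ the function $q_t/\ell$ is a convex combination of $h_1$ and $-g_1$, in which the weight of $h_1$ is at least $(t'-\overline t)/(t'-\underline t)$. So (c) implies Theorem 3.2(b). □

**Remark 3.2.** (i) In (c) we have $h_1\ge0$, $g_1>0$ and

$$\frac{\varphi-\underline t}{t'-\varphi}=\frac{h_1}{g_1}.$$

This is the announced converse of [13, Proposition 4.1(b)]. It also shows that minimizing $\varphi$ over $K$ is a convex–concave fractional program, to which the convex reformulation of [22] applies.

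(ii) By (b), the set $K$ enters only through the two numbers $\underline t$ and $\overline t$.

## 4 Applications

From now on $\mathcal H=\mathbb R^n$.

### 4.1 Fractional Programming

We begin with a family that satisfies none of the three conditions of [13].

**Example 4.1.** Consider the total least squares objective

$$\varphi(x)=\frac{\|Dx-d\|^2}{1+\|x\|^2}.$$

Here $G$ is the squared norm, so $\lambda_2(Q_t)=\lambda_2(H)-t$. By Corollary 3.1, $\varphi$ is strongly quasiconvex on a compact convex set $K$ with nonempty interior if and only if $\max_K\varphi<\lambda_2(H)$.

For instance, $(1+x_2^2)/(1+x_1^2+x_2^2)$ is strongly quasiconvex on every such set in the half-plane $\{x_1>0\}$. None of the functions $q_t=(1-t)(1+x_2^2)-tx_1^2$, $0<t<1$, is convex. All of them become convex after division by $\ell(x)=x_1$.

Next let $g$ be affine and nonconstant, and let $K$ be the slab $\{m\le g\le M\}$ with $0<m<M$. After multiplying $h,g,m,M$ by a common positive constant and applying a rigid motion, we may write $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$ and $g(x)=s$. If $A$ is positive definite on $\{s=0\}$, a rotation in $y$ and completion of squares give

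$$h(y,s)=\frac12\sum_{i=1}^{n-1}\omega_i(y_i-p_i-r_is)^2+c_2s^2+c_1s+c_0,\qquad\omega_i>0. \tag{4.1}$$

**Corollary 4.1.** *Let $n\ge2$, and let $g$ and the slab $K$ be as above. Then $\varphi$ is strongly quasiconvex on $K$ if and only if at least one of the following holds:*

*(a) $A$ is positive definite;*

*(b) the restriction of $h$ to the hyperplane $\{g=0\}$ is strongly convex and positive.*

*In case (b), $\varphi$ is convex on $K$.*

*Proof.* Suppose that $\varphi$ is strongly quasiconvex, so that $\varphi(K)=[\underline t,+\infty[$. Assume that $\langle Av,v\rangle\le0$ for some $v=(y,0)\ne0$, and fix $x\in K$. Consider the Gram matrix of $Q_t-\delta N_t$ on $(v,0),\hat x$. Its first entry is a negative constant, its off-diagonal entry is constant, and its last entry tends to $-\infty$ as $t\to+\infty$. This contradicts Theorem 3.2(c).

Thus we may assume (4.1) in both directions of the proof. Then $\varphi$ is 2-supercoercive, (a) means $c_2>0$, and (b) means $c_0>0$. Moreover,

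$$Q_t(y,s,\xi)=\frac12\sum_i\omega_i(y_i-p_i\xi-r_is)^2+c_2s^2+(c_1-t)s\xi+c_0\xi^2.$$

If $c_0,c_2\le0$, then $\underline t\le c_1$, and $Q_{c_1}\le0$ on the plane where the squares in the sum vanish. So Theorem 3.2(c) fails.

Otherwise, choose $\kappa>0$ with $c:=c_2+(\underline t-c_1)\kappa+c_0\kappa^2>0$. On the hyperplane $\xi=-\kappa s$, the last three terms equal $(c+(t-\underline t)\kappa)s^2$. Hence there is $\delta>0$ with $Q_t\ge\delta N_t$ on this hyperplane for all $t\ge\underline t$, and Theorem 3.2(c) holds.

Finally, if $c_0>0$, each term of (4.1) divided by $s$ is convex. □

The spectral criterion also determines the complexity of recognition on two basic classes of sets.

**Corollary 4.2.** *Let the data be rational, and let $K$ have nonempty interior, with $g>0$ on $K$. Strong quasiconvexity of $\varphi$ on $K$ can be decided in polynomial time when $K$ is an ellipsoid. The same problem is coNP-hard when $K$ is a box, even for $g=1$.*

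*Proof.* Let $K=\{p\le0\}$, where $p$ is a strongly convex quadratic with homogenization $P$. By the S-lemma [20], a quadratic function $q$ is nonnegative on $K$ if and only if $q+\mu p\ge0$ on $\mathbb R^n$ for some $\mu\ge0$. Hence

$$t\le\underline t\iff\exists\,\mu\ge0:\ Q_t+\mu P\succeq0,\qquad t\ge\overline t\iff\exists\,\mu\ge0:\ -Q_t+\mu P\succeq0.$$

By Descartes' rule, the inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. Here these coefficients are polynomials in $(t,\mu)$ of degree at most $n+1$, computable in polynomial time.

For a fixed number of variables, a cylindrical decomposition on whose cells given polynomials have constant signs can be computed in time polynomial in their number, degrees and bit sizes [1, Chapter 11]. This yields $\underline t$ and $\overline t$ as algebraic numbers, together with the sign of $\lambda_2(Q_t)$ throughout $[\underline t,\overline t]$. Corollary 3.1(b) then decides the question.

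For hardness, let $\Lambda$ be the Laplacian of a graph with $n$ vertices, and let $k$ be a positive integer. Take

$$\varphi(y,s)=\langle(\Lambda+I)y,y\rangle-(4k+n)s^2\quad\text{on }[-1,1]^n\times[1,2].$$

Then $\lambda_2(Q_t)>0$ exactly when $t<0$. Also $\overline t=4(k^*-k)$, where $k^*$ is the size of a maximum cut. So $\varphi$ is strongly quasiconvex if and only if $k^*<k$, and deciding this is coNP-hard [10]. □

### 4.2 The Proximal Subproblems

For $\beta>0$ and $z\in\mathbb R^n$, put

$$\Phi(x)=\varphi(x)+\frac1{2\beta}\|x-z\|^2,\qquad\operatorname{Prox}_{\beta,\varphi}(K,z)=\operatorname*{argmin}_K\Phi.$$

We first treat affine denominators. Reducing such a problem to one variable by fixing the denominator is a familiar device (see [2]). The useful fact here is that the reduced function has at most one inflection point.

**Theorem 4.1.** *Let $h$ be given by (4.1), $g(y,s)=s$, $K=\{m\le s\le M\}$ with $0<m<M$, and $z=(z_1,\dots,z_{n-1},\zeta)$. Put $\rho_i=z_i-p_i+\beta\omega_ir_i$ and*

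$$y_i(s)=\frac{sz_i+\beta\omega_i(p_i+r_is)}{s+\beta\omega_i},$$

$$V(s)=\frac{(s-\zeta)^2}{2\beta}+\Big(c_2+\frac12\sum_i\omega_ir_i^2\Big)s+\frac{c_0}s+\sum_i\frac{\omega_i\rho_i^2}{2(s+\beta\omega_i)}.$$

*(a) There is $s_0\in[m,M]$ such that $V$ is strictly concave on $[m,s_0]$ and strictly convex on $[s_0,M]$.*

*(b) Let $s_1$ minimize $V$ on $[s_0,M]$. Every local minimizer of $\Phi$ on $K$ is one of the points $(y(m),m)$ and $(y(s_1),s_1)$.*

*(c) $\operatorname{Prox}_{\beta,\varphi}(K,z)$ is a singleton for every $z\in\mathbb R^n$ if and only if $m^3+2\beta c_0\ge0$.*

*Proof.* For fixed $s$, the function $\Phi$ is separable and strongly convex in $y$, with minimizer $y(s)$. The $i$th coordinate contributes the minimal value

$$\frac{\omega_i(z_i-p_i-r_is)^2}{2(s+\beta\omega_i)}.$$

Since $z_i-p_i-r_is=\rho_i-r_i(s+\beta\omega_i)$, the difference $\Phi(y(s),s)-V(s)$ is constant. The function

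$$s^3V''(s)=\frac{s^3}\beta+2c_0+\sum_i\omega_i\rho_i^2\Big(\frac s{s+\beta\omega_i}\Big)^3 \tag{4.2}$$

is strictly increasing for $s>0$, which proves (a). A local minimizer of $\Phi$ has the form $(y(s),s)$ with $s$ a local minimizer of $V$ on $[m,M]$. This proves (b).

If $m^3+2\beta c_0\ge0$, then $V$ is strictly convex by (4.2). Otherwise, choose the $z_i$ so that all $\rho_i$ vanish. Then $V$ is nonconvex, so its convex envelope has a maximal affine piece of positive length, whose endpoints lie on the graph of $V$. Varying $\zeta$ adds a linear function of arbitrary slope to $V$. For a suitable $\zeta$ this piece is horizontal, and both endpoints are global minimizers. □

**Remark 4.1.** The numbers $s_0$ and $s_1$ are found by two scalar bisections, at a cost of $O(n)$ operations per evaluation. For the inverse mixed variational inequalities of [13, Example 4.1], posed on the slab, both steps of [13, Algorithm 1] have this form. The Hessian of the numerator does not depend on the iterate, so one diagonalization serves the whole run.

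For concave denominators we use the value of $\varphi$ as the parameter.

**Theorem 4.2.** *Let $A$ be positive definite and $B$ negative semidefinite. Let $K=\{g\ge m\}$ be nonempty, where $m>0$, and suppose that $h\ge0$ on $K$. Then $\Phi$ has at most one local minimizer on $K$ with $g=m$, and at most one with $g>m$.*

*Proof.* On $K$ we have $\varphi\le h/m$, with equality where $g=m$. A local minimizer of $\Phi$ with $g=m$ is therefore a local minimizer on $K$ of the strongly convex function $h/m+\frac1{2\beta}\|\cdot-z\|^2$. There is only one such point.

If $q_t\ge0$ on $\mathbb R^n$ for some $t$, then $\varphi=t+Q_t(\hat x)/g(x)$ is convex on $K$. Indeed, $(u,s)\mapsto Q_t(u)/s$ is then convex and nonincreasing in $s>0$, and $g$ is concave. The theorem is clear in this case, so assume that every $q_t$ takes negative values.

Let $J$ be the open interval of those $t$ for which $S:=A-tB$ is positive definite and $q_t(z)>0$. For $t\in J$, let $x=x(t)$ be the projection of $z$ onto the ellipsoid $\{q_t\le0\}$. It is characterized by

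$$x-z+\mu w=0,\qquad q_t(x)=0,\qquad\mu>0,\qquad\text{where }w:=\nabla q_t(x)\ne0.$$

The matrix $P:=I+\mu S$ is positive definite, so $x$ and $\mu$ are smooth in $t$ by the implicit function theorem. Write $g=g(x)$, $k=\nabla g(x)$ and

$$\theta(t):=\mu(t)\,g(x(t)).$$

Differentiating the two equations once and then again, we obtain

$$P\dot x=\mu k-\dot\mu w,\qquad\langle w,\dot x\rangle=g, \tag{4.3}$$

$$P\ddot x+\ddot\mu w+2\dot\mu(S\dot x-k)-2\mu B\dot x=0,\qquad\langle w,\ddot x\rangle=2\langle k,\dot x\rangle-\langle S\dot x,\dot x\rangle. \tag{4.4}$$

Since $\dot\theta=\dot\mu g+\mu\langle k,\dot x\rangle$, relations (4.3) give

$$\langle P\dot x,\dot x\rangle=\dot\theta-2\dot\mu g=2\mu\langle k,\dot x\rangle-\dot\theta. \tag{4.5}$$

Pair the first equation of (4.4) with $\dot x$, and use (4.3) and the second equation of (4.4). The result is

$$\ddot\mu g+\mu\langle k,\ddot x\rangle=\dot\mu\big(4\langle k,\dot x\rangle-3\langle S\dot x,\dot x\rangle\big)+2\mu\langle B\dot x,\dot x\rangle.$$

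Substituting this into $\ddot\theta=\ddot\mu g+\mu\langle k,\ddot x\rangle+2\dot\mu\langle k,\dot x\rangle+\mu\langle B\dot x,\dot x\rangle$ and using (4.5), we get

$$\ddot\theta=\frac{3\dot\mu}\mu\big(\|\dot x\|^2+\dot\theta\big)+3\mu\langle B\dot x,\dot x\rangle. \tag{4.6}$$

We draw two consequences.

(i) *If $\theta(t)>0$ and $\dot\theta(t)=0$, then $\ddot\theta(t)<0$.* Here $g>0$, so $\dot x\ne0$ by (4.3). Then $\dot\mu<0$ by (4.5), and (4.6) applies.

(ii) *If $\theta(t_1)>0$, then $\theta>0$ on $J\cap[t_1,+\infty[$.* Otherwise let $t_2>t_1$ be the first zero. At $t_2$ we have $g=0$ and $\dot\theta\le0$. By (4.5), $\dot x=0$, and by (4.3), $k$ is a multiple of $w$. For $t$ near $t_2$ it follows that $q_t(x(t_2))=0$ and that $\nabla q_t(x(t_2))=w-(t-t_2)k$ is a positive multiple of $w$. Hence $x(t)=x(t_2)$ and $\theta(t)=0$ near $t_2$, contradicting the choice of $t_2$.

By (i) and (ii), the set

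$$U:=\{t\in J:\ 0<\theta(t)<\beta,\ \dot\theta(t)<0\}$$

contains, with each of its points, all larger points of $J$.

Now let $x^*$ be a local minimizer with $g(x^*)>m$, and put $t^*=\varphi(x^*)\ge0$. Then $A-t^*B$ is positive definite, $\nabla q_{t^*}(x^*)\ne0$, and

$$z-x^*=\frac{\beta}{g(x^*)}\nabla q_{t^*}(x^*).$$

Therefore $t^*\in J$, $x^*=x(t^*)$ and $\theta(t^*)=\beta$. Near $t^*$ we have $\varphi(x(t))=t$, so (4.3) gives

$$\frac d{dt}\Phi(x(t))=1-\frac{\theta(t)}\beta.$$

Local minimality forces $\dot\theta(t^*)\le0$. Equality is impossible, since by (i) the first nonzero derivative of $\Phi(x(t))$ at $t^*$ would be the third. Thus $t^*\notin U$, while all slightly larger values belong to $U$. Hence $t^*=\inf U$, which determines $x^*$. □

The proof also locates the two candidates when $\varphi$ is nonconvex. One solves a convex quadratic problem with one constraint. The other is found by bisection for $\inf U$, where each test needs a projection onto an ellipsoid and a solution of the linear system (4.3).

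For convex denominators there is no bound independent of the dimension.

**Example 4.2.** Let $R$ be large, and take

$$h=-1,\qquad g(x)=1+\frac12\sum_{i=1}^nR^ix_i^2,\qquad z_i=\sqrt2\,R^{-i/4},\qquad\beta=\frac1{64}.$$

For $\nu>0$, the point with coordinates $x_i(\nu)=z_i/(1+\nu R^i)$ is the projection of $z$ onto a sublevel set of $g$. It is therefore the unique minimizer of $\Phi$ on its own level set of $g$. The function $g(x(\nu))$ is strictly decreasing, and the derivative of $\Phi(x(\nu))$ has the sign of

$$\sqrt\nu\,g(x(\nu))-\frac18=\sqrt\nu+\sum_{i=1}^n\frac{\sqrt{\nu R^i}}{(1+\nu R^i)^2}-\frac18.$$

For $j=0,\dots,n$, this analytic function is negative at $\nu=R^{-j-1/2}$ and positive at $\nu=R^{-j}$. So $\Phi$ has at least $n+1$ strict local minimizers in the interior of $K=\{g\le g(z)\}$. For small $\varepsilon>0$, nearby local minimizers persist with $h=\varepsilon\|x\|^2-1$, which satisfies [13, Corollary 4.1(c)].

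Finally, we show that the shape of the feasible set matters in Theorem 4.1. The encoding of binary variables by one concave square is adapted from Pardalos and Vavasis [19]; see also Matsui [18].

**Theorem 4.3.** *Let the input consist of a rational box $K$, a rational point $z\in K$, a rational quadratic function $h$ that is strongly convex with modulus $15$, and a rational affine function $g$ with $1\le g\le10$ on $K$. For $\beta=1$, it is NP-hard to decide whether $\min_K\Phi$ is at most a given rational number.*

*Proof.* We reduce from Subset Sum [10]. Given positive integers $a_0,\dots,a_n$, it asks whether $\sum_{k=1}^na_ku_k=a_0$ for some $u\in\{0,1\}^n$. Put

$$a=\max_ka_k,\qquad\varepsilon=\frac{16^{-n}}{24a},\qquad\rho=\frac{n+1}{4\varepsilon}.$$

Consider variables $u,y,r\in[0,1]^n$ and $s\ge0$. For $0\le k\le n$ let $\sigma_k=\sum_{j>k}4^{k-j}u_j\in[0,\frac13]$. Since $4\sigma_{k-1}=u_k+\sigma_k$, we have

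$$\sigma_0^2=\sum_{k=1}^n16^{-k}(u_k^2+2u_k\sigma_k).$$

Define the affine functions

$$e_*=\sum_{k=1}^na_ku_k-a_0,\qquad e_0=s-\sigma_0,\qquad e_k=y_k-r_k-\sigma_k+\tfrac13(1-u_k)\quad(1\le k\le n),$$

and set

$$\Psi=\sum_{k=1}^n16^{-k}(u_k+2y_k)-s^2+e_*^2+(\rho+1)\sum_{k=0}^ne_k^2.$$

If $u$ solves the instance, then $\Psi=0$ at $y_k=u_k\sigma_k$, $r_k=(1-u_k)(\frac13-\sigma_k)$ and $s=\sigma_0$.

For arbitrary feasible values of the variables,

$$y_k\ge u_ky_k\ge u_k\sigma_k-\tfrac13u_k(1-u_k)-|e_k|,\qquad s^2\le\sigma_0^2+|e_0|+e_0^2.$$

Since $\rho e^2-|e|\ge-1/(4\rho)$ for every real $e$, it follows that

$$\Psi\ge\frac{16^{-n}}3\sum_{k=1}^nu_k(1-u_k)+e_*^2-\varepsilon.$$

If the instance has no solution, rounding $u$ gives $1\le|e_*|+2a\sum_ku_k(1-u_k)$. One of these two terms is at least $\frac12$, so $\Psi\ge\varepsilon$ everywhere.

Now put $\nu=\varepsilon/(500n)$ and $R=9/\nu$. Use the variables $x=(w,s)$ with $w=\nu(u,y,r)$, and define

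$$K=[0,\nu]^{3n}\times[0,R],\qquad z=(0,R),\qquad g=1+\nu s,\qquad h=(\Psi+s^2)+Rs+\tfrac{15}2\|x\|^2.$$

These data have polynomial bit size. They meet the requirements of the theorem because $\Psi+s^2$ is convex. Expanding, we find

$$\Phi(x)-\frac{R^2}2=\frac{\Psi+\frac{15}2\|w\|^2+\frac\nu2s^3}{g}+\frac12\|w\|^2.$$

If the instance is solvable, the minimum of the right side is at most $24n\nu^2+\nu\le\varepsilon/20$. Otherwise it is at least $\varepsilon/10$. □

**Remark 4.2.** These ratios are strongly quasiconvex with modulus $\gamma=3/2$. The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ satisfies all the assumptions of [13] with $\eta=1/32$, and $\beta=1$ lies in the admissible interval $]1/(\gamma-8\eta),1/(4\eta)[$. Thus an exact first step of [13, Algorithm 1] from $x^0=z$ is NP-hard. The gap in the reduction is exponentially small, so the theorem does not exclude efficient steps of moderate accuracy.

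## 5 Conclusions

We have characterized quasiconvexity of a ratio of two quadratics under $(Q1)$, and strong quasiconvexity under $(Q1)$ and $(Q2)$. In both cases, a convexity condition on the parametric functions $h-tg$ becomes necessary once a common affine divisor is allowed, and there is an equivalent test on the second eigenvalue of a pencil.

For the affine and concave denominators of [13], with the feasible set given by bounds on the denominator, the proximal subproblems have at most two local minimizers. Over boxes, exact steps are NP-hard. Inexact proximal steps, such as those developed for minimization in [15], are therefore the natural choice for equilibrium problems with general constraints.
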